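# Optimal Memory Capacity without Well-Separation: Normalized Modern Hopfield Models Reach the Shannon Limit at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many memories a modern Hopfield model can retrieve from noisy queries when the memory set is chosen optimally and the update is iterated. Existing capacity theory asks the softmax to concentrate on the target. At inverse temperature $\beta=\lambda d$, this limits the capacity exponent to $2\lambda$. We show that iteration removes this limit. (i) If the state is normalized after each update, then for **every** $\lambda>0$ the optimal exponent equals the Shannon capacity $-\frac12\log(1-\rho^2)$ of a Gaussian query with overlap $\rho$. Every stored pattern is retrieved in polynomially many updates, even when all attention weights stay exponentially small. (ii) The standard, unnormalized update retrieves directions at the same rate for every $\lambda\ge1$. (iii) The threshold $\lambda=1$ is sharp. Below it, the capacity of the standard update follows Shannon's formula with bandwidth $\beta$, up to an additive $3\lambda/2$. The construction is a spherical code in which the memories other than the target act together as its decoder.

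## 1 Introduction

We study the largest number of memories that a Modern Hopfield Model (MHM) can store and retrieve. Let $\Xi=[\xi_1,\dots,\xi_M]$ be unit vectors in $\mathbb R^d$. The MHM of Ramsauer et al. (2020) updates a query by the attention map
$$\mathcal T(x)=\Xi\,\mathrm{Softmax}(\beta\,\Xi^{\mathsf T}x).$$
Apart from $\beta$, its only parameters are the memories.

Hu, Wu and Liu (2024) ask which memory set is optimal, and propose to treat it as a spherical code. They call a code a *memory code* if it satisfies the well-separation condition
$$1-\max_{\nu\ne\mu}\langle\xi_\mu,\xi_\nu\rangle\ \ge\ \frac1\beta\log\frac{2(M-1)}{r},\tag{1.1}$$
where $r$ is half the minimum distance. They then relate the largest memory codes to optimal spherical codes. Condition (1.1) implies $M\le1+e^{2\beta}/2$. Exponential capacity therefore needs $\beta$ of order at least $d$, and at $\beta=\lambda d$ the exponent is at most $2\lambda$. The sharper thresholds of Lucibello and Mézard (2024) for random patterns also vanish as $\lambda\to0$.

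In these analyses the target wins the softmax and all other memories are interference. This leaves open whether the dependence on temperature belongs to the model or only to that mechanism. We show that, once the state is normalized, it belongs only to the mechanism.

**Contributions.**

- **Exact Optimal Capacity.** For the normalized update, the optimal exponent is the Shannon capacity at every $\lambda>0$ and every noise level (Theorem 2.1). For example, at $\lambda=0.1$ and $\rho=0.9$ it is $0.830$. The one-step threshold for random patterns is $0.085$, and no well-separated code exceeds $0.2$.
- **A Sharp Transition for the Standard Update.** Without normalization, the Shannon capacity is attained at all noise levels if and only if $\lambda\ge1$ (Theorems 2.1 and 2.2).
- **A New Retrieval Mechanism.** We build memory sets whose interference moves each noisy query towards its target. The patterns that do this work are stored memories too, and each of them is retrieved (Section 3).

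**Organization.** Section 2 states the capacity theorems. Section 3 gives the construction. Section 4 discusses limitations. Appendix A reviews related work, and Appendix B contains the proofs.

**Notations.** Logarithms are natural, $G$ is a standard Gaussian vector, and $\cos(x,y)=\langle x,y\rangle/(\|x\|\|y\|)$. We write
$$I(u)=-\tfrac12\log(1-u^2),\qquad \zeta(a)=\max_u\,[au-I(u)],\qquad \ell(a,u)=\max_{0\le b\le a}[bu-\zeta(b)].$$
The maximizer $m(a)=\zeta'(a)$ in the definition of $\zeta$ solves $a=m/(1-m^2)$. The function $\ell$ is nondecreasing in both arguments. It equals $au-\zeta(a)$ if $u\ge m(a)$, and $I(u)$ otherwise.

## 2 Main Theory

### 2.1 Capacity of Iterated Retrieval

Let $\beta=\lambda d$ with $\lambda>0$ fixed. We consider two update rules:
$$\text{standard: }\ x^{t+1}=\mathcal T(x^t),\qquad\qquad\text{normalized: }\ x^{t+1}=\frac{\mathcal T(x^t)}{\|\mathcal T(x^t)\|}.$$
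The second is attention followed by RMS normalization. It is also the kernelized update of Wu et al. (2024) with the sphere-valued feature map $\Phi(x)=x/\|x\|$, read in feature space. A noisy query for $\xi$, with overlap $\rho\in(0,1)$, is
$$x^0=\rho\,\xi+\sqrt{1-\rho^2}\;G/\sqrt d.\tag{2.1}$$

**Definition 2.1 (Optimal Memory Capacity).** A rate $R$ is *achievable* if there are sets $\Xi_d\subset\mathbb S^{d-1}$, a constant $r_0>0$ and numbers $\varepsilon_d\to0$ such that, for all large $d$:

1. $|\Xi_d|\ge e^{Rd}$, and distinct memories are at distance at least $r_0$.
2. For **every** $\xi\in\Xi_d$, the following holds from $x^0=\xi$, and with probability at least $1-\varepsilon_d$ from (2.1). For all sufficiently large $t$,
$$\|x^t\|\ge r_0\qquad\text{and}\qquad\big\|x^t/\|x^t\|-\xi\big\|\le\varepsilon_d.\tag{2.2}$$

The suprema of achievable rates for the two rules are $C_{\rm std}(\lambda,\rho)$ and $C_{\rm norm}(\lambda,\rho)$.

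For random spherical patterns, the threshold for retrieval in one step is $\ell(\lambda,\rho)\le\lambda\rho$ (Lucibello and Mézard, 2024). No design lets a single step escape the temperature.

**Proposition 2.1 (One Update Is Not Enough).** If Definition 2.1 holds with (2.2) satisfied already at $t=1$, then $R\le2\lambda$.

*Proof.* See Appendix B.1. ∎

### 2.2 Shannon Capacity at Every Temperature

**Theorem 2.1 (Optimal Memory Capacity).** For every $\rho\in(0,1)$,
$$C_{\rm norm}(\lambda,\rho)=I(\rho)\ \text{ for all }\lambda>0,\qquad C_{\rm std}(\lambda,\rho)=I(\rho)\ \text{ for all }\lambda>1.$$
In both cases, each $R<I(\rho)$ is achieved with failure probability at most $1/d$, and with error at most $d^{-1/3}$ in (2.2) for all $t\ge d^K$. Here $K$ depends only on $\lambda$, $\rho$ and $R$.

*Proof Sketch.* The upper bound is Shannon's converse. For the lower bound, we cut each memory into short blocks taken from an inner code. Some memories have one amplified block, whose direction is drawn from a density that increases towards the inner codewords. Attention averages these blocks into a small drift towards the nearest codeword. A few extra coordinates keep the drift small, and stop a query from locking onto its own amplified block. See Section 3 and Appendix B.6. ∎

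**Remark 1.** Every attention weight is at most $e^{2\beta\|x\|}/M$. So when $R>2\lambda$, retrieval succeeds although no memory ever receives more than an exponentially small weight.

**Remark 2.** Under the standard rule, our trajectories end with norm $1-o(1)$ or $\sqrt{1-1/\lambda}+o(1)$. Thus $\|x^t-\xi\|\le1/\lambda+o(1)$ without any rescaling, whatever the rate.

### 2.3 Impact of $\beta$ without Normalization

**Theorem 2.2 (Inverse Temperature as Bandwidth).** Let $0<\lambda\le1$ and $\mathsf{snr}=\rho^2/(1-\rho^2)$. Then
$$\frac\lambda2\log\Big(1+\frac{\mathsf{snr}}\lambda\Big)\ \le\ C_{\rm std}(\lambda,\rho)\ \le\ \frac\lambda2\log\Big(1+\frac{\mathsf{snr}}\lambda\Big)+\frac{3\lambda}2 .$$

*Proof Sketch.* For the lower bound, we use the construction in a subspace of dimension just below $\beta$. For the upper bound, the Jacobian of $\mathcal T$ has trace at most $\beta$. This limits the information that its fixed points can carry. See Appendix B.7. ∎

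Since $I(\rho)=\frac12\log(1+\mathsf{snr})$, we get $C_{\rm std}(1,\rho)=I(\rho)$. For each $\lambda<1$, the upper bound is below $I(\rho)$ when $\rho$ is close to $1$.

## 3 Memory Codes for Optimal Capacity

### 3.1 Parameters and the Inner Code

Define an equilibrium field strength $a_*$ and a gain $g_*$ by
$$(a_*,g_*)=\big(\lambda,\ \lambda/m(\lambda)\big)\ \text{ (normalized)},\qquad (a_*,g_*)=\big(\sqrt{\lambda(\lambda-1)},\ \lambda\big)\ \text{ (standard, }\lambda>1).$$
In both cases $a_*=g_*m(a_*)$ and $a_*\le\lambda\le g_*$.

For use in Theorem 2.2, we prove slightly more than Theorem 2.1. We allow $\beta/d\to\lambda$ and queries
$$x^0=s\big(\varrho\,\xi+\sqrt{1-\varrho^2}\,G/\sqrt d\big),\qquad (s,\varrho)\in\{(1,1),\,(s_0,\rho)\},\tag{3.1}$$
with $s_0\in[a_*/\lambda,1]$ fixed. Both coefficients may be perturbed by factors $1+o(1)$.

Fix $0<R<I(\rho)$. After increasing $R$ slightly, assume that it differs from
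$$\ell(\lambda,1),\qquad\ell(\lambda s_0,\rho),\qquad\ell(a_*,1).\tag{3.2}$$
Choose constants in the following order.

- Take $0<\rho_1<\rho$ and $R<R_2<R_1<I(\rho_1)$. Put $\delta=(\rho-\rho_1)/3$.
- Take $\vartheta\in(0,1)$ with $R_1\big(1-\vartheta/(1-\rho_1)\big)>R$.
- Take $0<\epsilon\le\min\{\delta\vartheta a_*/100,\ (R_2-R)/3\}$ such that the numbers (3.2) are more than $2\epsilon$ away from $R$.
- Take $B$ large, then $P$ large, then a tolerance $\iota>0$ small. Put $F=B^{3/4}$ and $Q=B^3$.

Let the block length $n=n(d)$ satisfy $n/\log d\to\infty$ and $n\le\log^2d$. Then $e^{-\Omega(n)}$ is smaller than every power of $1/d$. Put $J=\lfloor(d-1)/(n+1)\rfloor$. Implied constants may depend on the fixed parameters other than $\iota$. All estimates are uniform in the target, the block and the time.

Let $\sigma_n$ be the uniform law on the sphere of radius $\sqrt n$ in $\mathbb R^n$. The *strength* of $y\in\mathbb R^n$ is $a=\|y\|/\sqrt n$. Write
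$$Z_0(y)=\int e^{\langle y,z\rangle}d\sigma_n(z)=e^{n\zeta_n(a)},\qquad m_n=\zeta_n'.$$
For a finite set $\mathcal C$ on this sphere, let $Z_{\mathcal C}(y)=|\mathcal C|^{-1}\sum_{c\in\mathcal C}e^{\langle y,c\rangle}$. Define the convex cones
$$\mathcal V_c(\delta)=\{y:\ \langle y,c-c'\rangle\ge\delta\sqrt n\,\|y\|\ \text{ for all }c'\in\mathcal C\setminus\{c\}\}.$$

**Lemma 3.1 (Inner Code).** There is $\gamma\in(0,1/4]$, independent of $B$, $P$ and $\iota$, with the following property. For large $n$ there is a code $\mathcal C$ of size $(1+o(1))e^{R_1n}$, with pairwise cosines at most $\rho_1$, such that:

(a) For every $c\in\mathcal C$, we have $c\in\mathcal V_c(3\delta)$, and $\rho c+\sqrt{1-\rho^2}\,G\in\mathcal V_c(2\delta)$ with probability $1-e^{-\Omega(n)}$.

(b) If $\|y\|\le n$, then $Z_{\mathcal C}(y)\le n^5\big(Z_0(y)+e^{\max_c\langle y,c\rangle-R_1n}\big)$.

(c) Call $y$ *flat* if its strength $a$ lies in $[a_*/2,2\lambda]$ and
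$$a\max\{m(a),\ \max_c\cos(y,c)\}-\zeta(a)\le R_2.$$
At flat $y$, the function $\log Z_{\mathcal C}-\log Z_0$ and its gradient are $O(e^{-4\gamma n})$.

*Proof.* See Appendix B.3. ∎

Part (a) says that a noisy block identifies its codeword. Part (c) says that, at a flat field, attention over $\mathcal C$ alone only rescales the block, up to a negligible error. The correction has to come from other patterns.

### 3.2 Carriers, Guides and Routers

Split $\mathbb R^d$ into $J$ blocks of length $n$, then $J$ *flag* coordinates, then one *pilot* coordinate. Any remaining coordinates are zero in all patterns and play no role. Let $\nu$ be the probability law whose density with respect to $\sigma_n$ is proportional to
$$h(z)=2+\max_{c\in\mathcal C}\cos(z,c)\in[1,3].$$
We use three types of patterns. In the table, the $c_j$ are independent and uniform in $\mathcal C$, and $z\sim\nu$.

| Type | Amplified block | Other blocks $j$ | Flags | Pilot | Prior weight |
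|---|---|---|---|---|---|
| carrier $(l)$ | none | $c_j$ | $\sqrt nFe_l$ | $\sqrt nP$ | $1$ |
| guide $(l,i)$, $i\ne l$ | block $i$ is $Bz$ | $\eta_1c_j$ | $\sqrt nFe_l$ | $\sqrt n(P+1)$ | $e^{nA_1}$ |
| router $(l,l)$ | block $l$ is $Bz$ | $\eta_{-Q}c_j$ | $\sqrt nFe_l$ | $\sqrt n(P-Q)$ | $e^{nA_{-Q}}$ |

For a pilot offset $v\in\{1,-Q\}$, we set
$$\Delta_v=B^2-1+2Pv+v^2,\qquad\eta_v=\sqrt{1-\Delta_v/(J-1)}.$$
All patterns then have the same squared norm $L^2=n(J+F^2+P^2)$, and $d(1-o(1))\le L^2\le d$.

To define the priors, put $\psi(a)=a\,m(a)$ and
$$\bar a=g_*m(\lambda),\quad\omega_0=\lambda-\psi(\lambda),\quad\omega_1=g_*-\psi(\bar a),\quad b_*=\zeta(Ba_*)-\zeta(a_*).$$
We have $a_*\le\bar a\le\lambda$. Also $\omega_0<\omega_1$, because $g_*>\lambda$ for the normalized rule and $\bar a<\lambda$ for the standard rule. With $\omega=(\omega_0+\omega_1)/2$, set
$$A_1=-\gamma-g_*P-b_*+\tfrac12\Delta_1\psi(a_*),\qquad A_{-Q}=QP\omega.$$
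Let $\pi$ be the mixture of all types, with probabilities proportional to the prior weights. Write $Z(y)=\int e^{\langle y,\xi\rangle}d\pi(\xi)$, and let $\pi_y$ be the tilted law $e^{\langle y,\xi\rangle}d\pi(\xi)/Z(y)$.

**Definition 3.1 (The Memory Set).** Draw $N=\lceil2e^{Rd}\rceil$ independent samples from $\pi$. Delete each sample at distance less than $\sqrt{\vartheta d}$ from an earlier one. The survivors form $\Xi$, and the stored unit vectors are $\Xi/L$.

The three types have separate jobs. Carriers hold almost all of the attention and keep the state in place. Guides receive a small share and supply the drift. Routers are needed because the guides must be retrieved too. The amplified block of a guide's own query could attract all the attention meant for other blocks. In the first update, a router detects this block and raises its flag. A raised flag $l$ persists, and no guide with flag $l$ amplifies block $l$. The pilot makes these events occur in the right order.

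### 3.3 Analysis of One Update

We track the field $y^t=\beta x^t/L$. Let $\bar\xi(y)$ be the average of $\Xi$ with weights proportional to $e^{\langle y,\xi\rangle}$, and put $\lambda'=\beta/L^2=\lambda+o(1)$. Then
$$y^{t+1}=g_t\,\bar\xi(y^t),\qquad g_t=\lambda'\ \text{ (standard)},\qquad g_t=\lambda'L/\|\bar\xi(y^t)\|\ \text{ (normalized)}.$$

Fix a target $\xi\in\Xi$, and let $p=p(y)$ be its attention weight. Its *marked index* $k$ is the position of its amplified block, or of its flag if it is a carrier. For $j\ne k$ we have $\xi_j=\eta c_j$, with $\eta=1+O(1/J)$. For a field $y$, let $a_j$ be the strength of block $y_j$. Write the pilot and the flags of $y$ as $\sqrt nf_0$ and $\sqrt nf_1,\dots,\sqrt nf_J$.

**Definition 3.2 (Regular Field).** For $a\in[a_*,\lambda]$ and $u\in[\rho,1]$, the field $y$ is *$(a,u)$-regular* if
$$y_j\in\mathcal V_{c_j}(\delta),\qquad|a_j-a|\le\iota,\qquad|\cos(y_j,c_j)-u|\le\iota\qquad\text{for all }j\ne k,$$
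and $a_k$ and all $|f_l|$ are at most $2g_*(P+B)$.

**Lemma 3.2 (Target versus Background).** With probability $1-o(1)$, we have $|\Xi|\ge e^{Rd}$, and the following hold for every target and every $(a,u)$-regular $y$.

(i) If $\ell(a,u)\ge R+\epsilon$, then $p=1-e^{-\Omega(d)}$.

(ii) If $\ell(a,u)\le R+\epsilon$, then all blocks $y_j$ with $j\ne k$ are flat, and they stay flat when rescaled by $1+o(1)$. Moreover,
$$\sum_{\xi'\ne\xi}e^{\langle y,\xi'\rangle}=NZ(y)\big(1+O(e^{-\Omega(d)})\big),\qquad\bar\xi(y)=p\,\xi+(1-p)\nabla\log Z(y)+O(e^{-\Omega(d)}).$$

(iii) If $\ell(a,u)\le R-\epsilon$, then $p=e^{-\Omega(d)}$.

*Proof.* See Appendix B.4. ∎

Fix such a set $\Xi$. It remains to compute $\nabla\log Z$. We distinguish three stages, in which $\simeq$ and $\lesssim$ mean equality and inequality up to $\iota$.

- **Stage 0.** Each $f_l\simeq a\varrho/\sqrt n$ times the corresponding coordinate of $\xi$. If $\xi$ is a carrier, then $a_k\lesssim\lambda$. Otherwise $a_*\rho B\lesssim a_k\lesssim\lambda B$.
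- **Stage 1.** $a\le\bar a$; $f_l\simeq g_*F\mathbf 1_{l=k}$ for $l\ge1$; $f_0\simeq g_*(P-Q)$; and $a_k\lesssim g_*B$.
- **Stage 2.** $a\le\bar a$; $f_l\simeq g_*F\mathbf 1_{l=k}$ for $l\ge1$; $f_0\simeq g_*P$; and $a_k\lesssim g_*$.

**Lemma 3.3 (Schedule and Drift).** Let $y$ be $(a,u)$-regular, in one of these stages, with $\ell(a,u)\le R+\epsilon$.

(a) In Stage 0, router $(k,k)$ has $\pi_y$-probability $1-e^{-\Omega(n)}$. In Stages 1 and 2, the same holds for carrier $(k)$.

(b) For $j\ne k$,
$$\nabla_j\log Z(y)=\big(m_n(a_j)+O(1/J)\big)\frac{y_j}{a_j}+\alpha_jc_j+O(e^{-3\gamma n}),\qquad0\le\alpha_j\le e^{-\gamma n/2}.$$

(c) In Stage 2 with $a=a_*$, we have $\alpha_j\ge e^{-2\gamma n}$. If also $|a_i-a_j|=O(d^{-1/4})$ for all $i,j\ne k$, then $\alpha_i/\alpha_j=1+o(1)$.

*Proof.* See Appendix B.5. ∎

The term $\alpha_jc_j$ corrects the errors. It points to the correct codeword, although the law $\pi$ does not depend on the target.

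## 4 Discussion and Conclusion

Hu, Wu and Liu (2024) suggest that the optimal capacity of an MHM is a coding problem. For Gaussian queries and the normalized update, this holds exactly: the model does as well as the best code with the best decoder. Well-separation, and even concentration of the attention weights, are unnecessary. Without normalization, $\beta$ acts as a bandwidth, and $\beta=d$ suffices.

**Limitations.** The memory sets are designed, so the theorems do not cover prescribed data or random patterns. Our criterion uses Gaussian queries rather than invariant balls, and we do not treat adversarial noise. The constants are large, and the results are asymptotic. "Every temperature" means every fixed $\lambda=\beta/d$; scalings such as $\beta=\sqrt d$ remain open. The exact value of $C_{\rm std}$ for $\lambda<1$ is also left open.

## References

- R. Chaudhuri and I. Fiete. Bipartite expander Hopfield networks as self-decoding high-capacity error correcting codes. *NeurIPS*, 2019.
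- T.-D. Chiueh and R. M. Goodman. Recurrent correlation associative memories. *IEEE Trans. Neural Networks*, 2, 1991.
- P. A. Chou. The capacity of the Kanerva associative memory. *IEEE Trans. Inf. Theory*, 35, 1989.
- M. Demircigil, J. Heusel, M. Löwe, S. Upgang and F. Vermet. On a model of associative memory with huge storage capacity. *J. Stat. Phys.*, 168, 2017.
- G. D. Forney. *Concatenated Codes*. MIT Press, 1966.
- D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 51, 2005.
- C. Hillar and N. M. Tran. Robust exponential memory in Hopfield networks. arXiv:1411.4625, 2014.
- J. Y.-C. Hu, D. Wu and H. Liu. Provably optimal memory capacity for modern Hopfield models: Transformer-compatible dense associative memories as spherical codes. *NeurIPS*, 2024. arXiv:2410.23126.
- D. Krotov and J. J. Hopfield. Dense associative memory for pattern recognition. *NeurIPS*, 2016.
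- C. Lucibello and M. Mézard. Exponential capacity of dense associative memories. *Phys. Rev. Lett.*, 132:077301, 2024.
- F. Molina and A. Guillén i Fàbregas. Mismatch capacity under stochastic decoding. arXiv:2604.17964, 2026.
- F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173, 2000.
- T. Petrova, E. Polyachenko and R. State. Thermodynamic approach and saddle-dominated capacity of the LSE dense associative memory. arXiv:2612.18354, 2026.
- H. Ramsauer et al. Hopfield networks is all you need. arXiv:2008.02217, 2020.
- C. E. Shannon. Probability of error for optimal codes in a Gaussian channel. *Bell Syst. Tech. J.*, 38, 1959.
- N. Sourlas. Spin-glass models as error-correcting codes. *Nature*, 339, 1989.
- D. Wu, J. Y.-C. Hu, T.-Y. Hsiao and H. Liu. Uniform memory retrieval with larger capacity for modern Hopfield models. *ICML*, 2024.
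- A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 21, 1975.

# Appendix

## A Related Works

**Capacity of Modern Hopfield Models.** Superlinear and exponential capacities for dense associative memories appear in Krotov and Hopfield (2016), Demircigil et al. (2017) and Ramsauer et al. (2020). The closest works to ours are Hu, Wu and Liu (2024), who optimize over well-separated sets, and Lucibello and Mézard (2024), who analyze random patterns through the random energy model. The latter find the storage threshold $\ell(\lambda,1)$ and the one-step basins. They conjecture that iteration does not enlarge these basins. That conjecture concerns random patterns, and we do not address it. Petrova et al. (2026) recover the same storage threshold for states on the sphere and extend it to thermal noise. Theorem 2.1 exceeds both thresholds by an arbitrarily large amount as $\rho\to1$.

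**Associative Memories as Codes.** Chou (1989) and Chiueh and Goodman (1991) relate associative memories to sphere-packing bounds, with a read-out tuned to the load. Sourlas (1989) builds codes from spin glasses. Hillar and Tran (2014) store $2^{\Theta(\sqrt d)}$ binary memories at any flip probability below $1/2$. Chaudhuri and Fiete (2019) obtain a positive rate from expander graphs. The last two constructions choose weights separately from the memories, which an MHM cannot do. For a decoder that samples once from a softmax, Molina and Guillén i Fàbregas (2026) show that too high a temperature strictly reduces the capacity of symmetric discrete channels.

**Borrowed Tools.** The inner and outer codes follow Forney (1966). Lemma 3.1(c) is a uniform form of soft covering (Wyner, 1975), and Lemma 3.2 parallels the random energy analysis of Lucibello and Mézard. Appendix B.7 differentiates a distance along the heat flow, as in Otto and Villani (2000).

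## B Proofs of Main Text

### B.1 Proof of Proposition 2.1

The Jacobian of $\mathcal T$ is $\beta$ times the attention covariance, so $\operatorname{div}\mathcal T=\beta(1-\|\mathcal T\|^2)$. Gaussian integration by parts gives
$$\mathbb E\langle G,\mathcal T(x^0)\rangle/\sqrt d=\lambda\sqrt{1-\rho^2}\ \mathbb E\big(1-\|\mathcal T(x^0)\|^2\big).$$
The left side is $o(1)$, because $\|\mathcal T\|\le1$ and the direction of $\mathcal T(x^0)$ is $\xi+o(1)$ in probability. Hence $\langle\mathcal T(x^0),\xi\rangle\to1$ in probability.

The attention weight $p$ of $\xi$ satisfies $1-\langle\mathcal T(x^0),\xi\rangle\ge(1-p)r_0^2/2$, so $p\to1$ in probability. Finally, $p\le e^{2\beta\|x^0\|}/M$ and $\|x^0\|\to1$. ∎

### B.2 Helper Lemmas

**The sphere.** Under $\sigma_n$, the cosine with a fixed direction has density proportional to $(1-u^2)^{(n-3)/2}$. Laplace's method gives the following, locally uniformly in $a>0$.

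- $\zeta_n\to\zeta$, $m_n\to m$ and $m_n'\to m'$.
- Under a tilt of strength $a$, the cosine concentrates exponentially at $m(a)$.
- A cap $\{\cos\ge u\}$ with $u>0$ has mass $e^{-nI(u)+o(n)}$.

Direct calculation gives $a/2-1\le\zeta(a)\le a$, $\zeta(a)/a\to1$ as $a\to\infty$, and $\psi(a)-\zeta(a)=I(m(a))$. Also, $a-\psi(a)=m/(1+m)$ is increasing, and $am'/m=(1-m^2)/(1+m^2)$. So there is $\theta<1$ such that, for large $n$,
$$\log a\mapsto\log m_n(a)\ \text{ is increasing and $\theta$-Lipschitz for }a\in[a_*/2,2\lambda].\tag{B.1}$$

**From values to gradients.** The log-partition function of a measure on the ball of radius $\sqrt D$ has Hessian between $0$ and $D$. Suppose that two such functions differ by at most $\kappa\le1$ on the unit ball around $y$. Taylor expansion with step $\sqrt{\kappa/D}$ shows that
$$\text{their gradients at $y$ differ by at most }3\sqrt{D\kappa}.\tag{B.2}$$

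**A tail bound.** For adapted variables $X_i\in[0,1]$, with probability at least $1-e^{-x}$,
$$\sum_iX_i\le2\sum_i\mathbb E[X_i\mid\text{past}]+x.\tag{B.3}$$
Indeed, $e^X\le1+2X$ on $[0,1]$, so $\exp\sum_i(X_i-2\mathbb E[X_i\mid\text{past}])$ is a supermartingale.

The next lemma lets us impose a minimum distance without disturbing the softmax at any field.

**Lemma B.1 (Sampling with Deletion).** Let $\pi$ be any law on the ball of radius $\sqrt D$ in $\mathbb R^D$, with partition function $Z$ and tilts $\pi_y$. Let $N\le e^{D^2}$ and $\varepsilon_0\in[e^{-D},1]$. Suppose that every open ball of radius $r$ centered in the support has mass at most $\varepsilon_0/N$. Draw $N$ samples, and delete each one at distance less than $r$ from an earlier one. Call the result $S$, and put $w_y(\xi)=e^{\langle y,\xi\rangle}/(NZ(y))$.

For large $D$, with probability $1-o(1)$, all $\|y\|\le D$ and $\tau\in[e^{-D^2},e^{D^2}]$ satisfy
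$$1-\pi_y(w_y>\tau)-E\ \le\ \sum_{\xi\in S}\min(w_y(\xi),\tau)\ \le\ 1+E,\qquad E=6\varepsilon_0+D^2\sqrt\tau+D^4\tau.$$
In particular, the sum is at most $8+2D^4\tau$.

*Proof.* Fix $f(\xi)=\min(1,e^{\langle y,\xi\rangle-b})$ and put $\bar f=N\int f\,d\pi$. By Bernstein's inequality, the sum of $f$ over all samples is within $\sqrt{2D^3\bar f}+D^3$ of $\bar f$, except with probability $2e^{-D^3}$.

Let $\varphi(\xi)=N\int_{\|\xi'-\xi\|<r}f\,d\pi\in[0,1]$. By symmetry, $N\int\varphi\,d\pi\le\varepsilon_0\bar f$. Given the past, $f(\xi_i)\mathbf 1[\xi_i\text{ deleted}]$ has mean at most $N^{-1}\sum_{j<i}\varphi(\xi_j)$. Apply (B.3) to these variables, and then to the $\varphi(\xi_j)$. Except with probability $2e^{-D^3}$, the deleted samples contribute at most $4\varepsilon_0\bar f+3D^3$.

Take a union bound over an $e^{-2D}$-net of $\{\|y\|\le D,\ |b|\le3D^2\}$, which has $e^{O(D^2)}$ points. Moving to the nearest net point changes $f$ by a factor $1+o(\varepsilon_0)$. So for all $(y,b)$,
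$$\Big|\sum_Sf-\bar f\Big|\le6\varepsilon_0\bar f+D^2\sqrt{\bar f}+D^4.$$
Now set $b=\log(\tau NZ(y))$, multiply by $\tau$, and use $1-\pi_y(w_y>\tau)\le\tau\bar f\le1$. ∎

Taking $y=0$ and $\tau=1/N$ shows that $|S|/N\ge1-E$.

### B.3 Proof of Lemma 3.1

Apply Lemma B.1 to $\sigma_n$, with $\lceil e^{R_1n}\rceil$ samples and $r^2=2(1-\rho_1)n$. Since $R_1<I(\rho_1)$, we may take $\varepsilon_0=e^{-\Omega(n)}$. The survivors form $\mathcal C$. They are a fraction $1-e^{-\Omega(n)}$ of the samples.

(a) The first claim follows from $1-\rho_1\ge3\delta$. For the second, condition on one sample $c$ and put $X=\rho c+\sqrt{1-\rho^2}\,G$. For each other sample $c'$, let
$$\Psi(c')=\mathbf 1[\cos(c,c')\le\rho_1]\ \mathbb P_G\big(\cos(X,c')>\rho_1\big).$$
Since $\rho\rho_1<\rho_1$, Gaussian tail bounds give $\Psi\le e^{-\Omega(n)}$. The mean of $\Psi$ is at most $e^{-nI(\rho_1)+o(n)}$. Rescale $\Psi$ and apply (B.3) with $x=n^2$. Then $\sum_{c'}\Psi(c')=e^{-\Omega(n)}$, except with probability $e^{-n^2}$. So this holds for all samples $c$ at once. Finally, $\cos(X,c)\ge\rho-\delta=\rho_1+2\delta$ with probability $1-e^{-\Omega(n)}$.

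(b) Take $\tau=\max_{c\in\mathcal C}w_y(c)$ in Lemma B.1.

(c) Take $\tau=e^{-(R_1-R_2)n/2}$. Flatness gives $w_y(c)\le\tau$ for all $c\in\mathcal C$. It also shows that $w_y(z)>\tau$ forces $\cos(y,z)\ge m(a)+\Omega(1)$, which has tilted probability $e^{-\Omega(n)}$. Lemma B.1 gives $|\log Z_{\mathcal C}-\log Z_0|\le e^{-\Omega(n)}$. On the unit ball around $y$, weights change only by factors $e^{O(\sqrt n)}$, so the same bound holds there. Apply (B.2), and choose $\gamma$ small. ∎

### B.4 Proof of Lemma 3.2

Two patterns within distance $\sqrt{\vartheta d}$ share their codewords in all but $\vartheta J/(1-\rho_1)$ blocks. So each ball of this radius, centered in the support, has $\pi$-mass at most $2^J|\mathcal C|^{-J(1-\vartheta/(1-\rho_1))}$. By the choice of $\vartheta$, Lemma B.1 applies with $D=d$ and $\varepsilon_0=e^{-\Omega(d)}$. In particular, $|\Xi|\ge e^{Rd}$.

Let $y$ be regular. The flags, the pilot and any single block contribute $O(n)$ to a score. So do the factors $\eta_v$, summed over all blocks. Hence
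$$\log Z(y)=\sum_{j\ne k}\log Z_{\mathcal C}(y_j)+O(n),\qquad\langle y,\xi\rangle=\sum_{j\ne k}\langle y_j,c_j\rangle+O(n),\tag{B.4}$$
and the same holds for bounded multiples of $y$. By the minimum distance, any other memory $\xi'$ has a different codeword in at least $\vartheta J/5$ blocks. The cone condition then gives
$$\langle y,\xi-\xi'\rangle\ge10\epsilon d.\tag{B.5}$$

(i) Let $b\le a$ attain the maximum defining $\ell(a,u)$. Then $b\ge R$. Put $y'=(b/a)y$. By (B.4) and Lemma 3.1(b),
$$\tfrac1d\log w_{y'}(\xi)\ge\min\{\ell(a,u),R_1\}-R-O(\iota)-o(1)\ge\epsilon/2.$$
By (B.5), all other weights are at most $\tau=w_{y'}(\xi)e^{-10\epsilon bd/a}$. By Lemma B.1 they sum to at most $8+2d^4\tau$. So $p(y')=1-e^{-\Omega(d)}$. Since $\xi$ has the largest score, $p(y)\ge p(y')$.

(ii) Write $\ell=\ell(a,u)$. Since $\ell<I(\rho_1)<I(u)$, we have $m(a)<u$ and $\ell=au-\zeta(a)\ge I(m(a))$. Thus $m(a)<\rho_1$, and
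$$I(m(a))=\ell-a(u-m(a))\le R+\epsilon-3\delta a_*\le R-3\epsilon.$$
Since $\ell\le R_2-2\epsilon$, the blocks $(1+s)y_j$ with $j\ne k$ are flat whenever $|s|$ is below a small constant. So (B.4) gives
$$\tfrac1d\log w_y(\xi)=\ell-R+O(\iota)+o(1)\le2\epsilon.\tag{B.6}$$
By (B.5), all other weights are below $\tau=e^{-\epsilon d}$. For small $s>0$, Markov's inequality gives
$$\pi_y(w_y>\tau)\le\frac{Z((1+s)y)}{(\tau N)^sZ(y)^{1+s}}=\exp\Big(d\big[s\big(\epsilon-R+I(m(a))\big)+O(s^2)+O(\iota)+o(1)\big]\Big).$$
This is $e^{-\Omega(d)}$ if we choose $s$, and then $\iota$, small. Lemma B.1 now gives the formula for $\sum_{\xi'\ne\xi}e^{\langle y,\xi'\rangle}$. On the unit ball around $y$, these estimates change only by factors $e^{O(\sqrt d)}$. So (B.2) gives the formula for $\bar\xi(y)$.

(iii) Combine (ii) with (B.6). ∎

### B.5 Proof of Lemma 3.3

Here $\approx$ and $\lessapprox$ allow an error $O(\iota)+o(1)$, and $O_B(1)$ denotes a bound independent of $P$.

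**Weights of the types.** Let $Z_\nu$ be the partition function of $\nu$, so that $Z_0/3\le Z_\nu\le3Z_0$. Put
$$b_i=\frac1n\log\frac{Z_\nu(By_i)}{Z_{\mathcal C}(y_i)}.$$
Then $|b_i|\le(B+1)a_i$ for all $i$, and $b_i\approx\zeta(Ba)-\zeta(a)$ for $i\ne k$.

Up to a common factor, carrier $(l)$ has tilted weight
$$W(l)=e^{n(Ff_l+Pf_0)}\prod_jZ_{\mathcal C}(y_j).$$
We have $\eta_v-1=-(1+o(1))\Delta_v/(2J)$. By flatness, rescaling the blocks by $\eta_v$ changes $\frac1n\log\prod_jZ_{\mathcal C}(y_j)$ by $\approx-\frac12\Delta_v\psi(a)$. So a type $(l,i)$ with pilot offset $v$ has
$$\tfrac1n\log\big(W(l,i)/W(l)\big)\approx A_v+vf_0+b_i-\tfrac12\Delta_v\psi(a).$$
For guides and routers, the right side is respectively
$$\Gamma_i=-\gamma+(f_0-g_*P)+(b_i-b_*)-\big(P+\tfrac12B^2\big)\big(\psi(a)-\psi(a_*)\big),$$
$$\Lambda_l=Q\big(P\omega-f_0+P\psi(a)\big)+b_l-\tfrac12(B^2-1+Q^2)\psi(a).$$
Note that $b_*\ge0$ and $\psi(a)\ge\psi(a_*)$. Call a type *negligible* if its weight is at most $e^{-2n}$ times the largest. Negligible types have total probability at most $e^{-n}$.

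**Stage 0.** We have $f_0\lessapprox a(P+1)$, and $a-\psi(a)$ is increasing. So $f_0-P\psi(a)\lessapprox P\omega_0+\lambda$. Also $g_*-\psi(a_*)\ge\omega_1$. Hence
$$\Lambda_l\ge QP(\omega-\omega_0)-O_B(1),\qquad\Gamma_i\le-P(\omega_1-\omega_0)+O_B(1).$$
For large $P$, all carriers and guides are negligible. The routers are ranked by $Ff_l+b_l$.

- If $\xi$ is a carrier, every $b_l$ has order at most $B$. The flag gives $l=k$ an advantage $a\varrho F^2$, of order $B^{3/2}$.
- Otherwise $b_k\ge(B/2-1)a_k-1-o(1)$, which has order $B^2$. All other terms have order at most $B^{3/2}$.

For large $B$, only router $(k,k)$ remains.

**Stages 1 and 2.** Now $f_0-P\psi(a)\ge P\omega_1-O_B(1)$. So $\Lambda_l\le-QP(\omega_1-\omega)+O_B(1)$, and routers are negligible. For $l\ne k$, we have $\frac1n\log(W(l)/W(k))\approx-g_*F^2$.

In Stage 1, $\Gamma_i\lessapprox-g_*B^3+g_*B(B+1)$. So only carrier $(k)$ remains.

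In Stage 2, a guide $(l,i)$ with $l\ne k$ has exponent $\lessapprox-g_*B^{3/2}+g_*(B+1)$ relative to carrier $(k)$. It is negligible. This leaves carrier $(k)$ and the guides $(k,j)$ with $j\ne k$. For these guides,
$$\Gamma_j\approx-\gamma+\zeta(Ba)-\zeta(a)-b_*-\big(P+\tfrac12B^2\big)\big(\psi(a)-\psi(a_*)\big).$$
The right side equals $-\gamma$ at $a=a_*$. Its derivative for $a\ge a_*$ is at most $B-Pm(a_*)<0$. So the probability $q_j$ of guide $(k,j)$ satisfies
$$q_j\le e^{-\gamma n/2},\qquad\text{and}\qquad q_j\ge e^{-3\gamma n/2}\ \text{ if }a=a_*.\tag{B.7}$$
This proves (a).

**The drift.** The gradient $\nabla_j\log Z$ is the tilted mean of block $j$. Let $j\ne k$. Under a type that does not amplify block $j$, Lemma 3.1(c) shows that this mean is
$$\big(m_n(a_j)+O(1/J)\big)y_j/a_j+O(e^{-4\gamma n}).$$
This proves (b) in Stages 0 and 1, with $\alpha_j=0$.

Under guide $(k,j)$, the mean is $\nabla_{y_j}\log Z_\nu(By_j)$. Suppose that the directions of $z$ and $y_j$ are within distance $\delta/2$. Since $y_j\in\mathcal V_{c_j}(\delta)$, we then have $h(z)=2+\langle z,c_j\rangle/n$. Under the tilt of $\sigma_n$ by $By_j$, the remaining $z$ have mass at most
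$$\exp\big(n[Ba_j(1-\delta^2/8)-\zeta_n(Ba_j)]\big)\le e^{-2n}$$
for large $B$. So we may replace $h$ by this affine function, with a relative error $O(e^{-n})$ in $Z_\nu$ and an error $O(e^{-n})$ in the mean. After the replacement, $Z_\nu(By_j)$ is a constant times
$$Z_0(By_j)H_j,\qquad H_j=2+m_n(Ba_j)\cos(y_j,c_j).$$
The logarithmic gradient of this product is a bounded multiple of $y_j$ plus $\frac{m_n(Ba_j)}{na_jH_j}c_j$. This proves (b), with
$$\alpha_j=q_j\,\frac{m_n(Ba_j)}{n\,a_jH_j}.$$

The lower bound in (c) follows from (B.7). Finally, $q_j$ is proportional to $Z_\nu(By_j)/Z_{\mathcal C}(\eta_1y_j)$, with a factor independent of $j$. So $H_j$ cancels, and $\alpha_j$ is proportional to
$$(1+o(1))\,\frac{m_n(Ba_j)}{a_j}\,e^{n[\zeta_n(Ba_j)-\zeta_n(\eta_1a_j)]}.$$
Since $nd^{-1/4}\to0$, this proves (c). ∎

### B.6 Proof of Theorem 2.1

**Converse.** Once $\varepsilon_d<r_0/2$, a trajectory satisfying (2.2) identifies $\xi$. So $\Xi_d$ is a code with vanishing error for the Gaussian channel (2.1). Its rate is at most $\frac12\log(1+\mathsf{snr})=I(\rho)$ (Shannon, 1959).

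We now prove achievability for the queries (3.1). Fix a target, write $p_t=p(y^t)$, and put
$$a^{(0)}=\lambda s,\qquad a^{(t+1)}=g_*m(a^{(t)}).$$
This sequence is nonincreasing and converges geometrically to $a_*$. Also $a^{(t)}\le\bar a$ for $t\ge1$.

**Step 1: The query.** Apply Lemma 3.1(a) and Gaussian tail bounds to all blocks, flags and the pilot, and take a union bound. Since $n/\log d\to\infty$, the following holds with probability at least $1-1/d$. The field $y^0$ is $(a^{(0)},\varrho)$-regular and in Stage 0, all deviations are $o(1)$, and $y_j^0\in\mathcal V_{c_j}(3\delta/2)$ for $j\ne k$. For the clean query this always holds. The rest of the argument is deterministic.

**Step 2: Capture.** Say that the run is *captured* at time $t$ if $p_t\ge1-1/d$ and $\ell(\lambda,1)>R$. Then $\|\bar\xi(y^t)-\xi\|\le2/\sqrt d$, so $y^{t+1}$ is $(\lambda,1)$-regular. By Lemma 3.2(i), the run is captured at all later times. So (2.2) holds from time $t+1$ on, with error $O(1/d)$.

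If $\ell(a^{(0)},\varrho)>R$, the run is captured at time $0$. From now on, assume that $\ell(a^{(0)},\varrho)<R-2\epsilon$.

**Step 3: The slow phase.** Let $t_1\le\infty$ be the first time with $p_t>d^{-1/4}$. We show by induction that, for $t\le t_1$, the field $y^t$ is regular with $a=a^{(t)}$ and is in Stage $\min(t,2)$. The error bounds below do not depend on $\iota$. They keep all deviations $o(1)$ uniformly in $t$, which closes the induction.

Let $t<t_1$. Then Lemma 3.2(i) cannot apply. So Lemmas 3.2(ii) and 3.3 give, for $j\ne k$,
$$\bar\xi_j(y^t)=\mu_j\Big(\frac{y_j^t}{a_j^t}+\kappa_jc_j\Big)+O(e^{-3\gamma n}),\tag{B.8}$$
where
$$\mu_j=m_n(a_j^t)+O(p_t+1/J),\qquad\mu_j\kappa_j=\eta p_t+(1-p_t)\alpha_j.$$

*Strengths.* From (B.8),
$$a_j^{t+1}=g_t\,m_n(a_j^t)\big(1+O(p_t+1/J)\big).$$
Let $(a_\circ,g_\circ)=(a_*,g_*)+o(1)$ solve $a_\circ=g_\circ m_n(a_\circ)$, with $g_\circ=\lambda'$ for the standard rule and $a_\circ=\lambda'$ for the normalized rule.

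For the standard rule, (B.1) shows that each $\log a_j^t$ follows a perturbed contraction with fixed point $\log a_\circ$. For the normalized rule, $g_t$ cancels in ratios, so $\max_{i,j\ne k}\log(a_i^t/a_j^t)$ follows a perturbed contraction towards $0$. Moreover, block $k$, the flags and the pilot of $\bar\xi$ have total norm $O(\sqrt n)$. So normalization fixes the average of $(a_j^{t+1})^2$ over $j\ne k$ at $a_\circ^2+O(1/J)$. For both rules, we conclude that
$$g_t=g_*+o(1),\qquad a_j^{t+1}=a^{(t+1)}+o(1),\qquad|a_j^{t+1}-a_\circ|=O\big(\theta^t+1/J+\max_{t'\le t}p_{t'}\big).\tag{B.9}$$

*Stages.* By Lemma 3.3(a) and $p_t=o(1)$, one type determines the flags, the pilot and block $k$ of $\bar\xi(y^t)$, up to $o(\sqrt n)$. This type is router $(k,k)$ at $t=0$, and carrier $(k)$ afterwards. Since $g_t=g_*+o(1)$, the field $y^1$ is in Stage 1 and all later fields are in Stage 2.

*Directions for $t\le n$.* We may take $u=\varrho$. Since $\ell(a^{(t)},\varrho)<R-2\epsilon$, Lemma 3.2(iii) gives $p_t=e^{-\Omega(d)}$. By (B.8), each block turns by $O(ne^{-\gamma n/2})$ in total, so it stays in its cone. Thus $t_1>n$, and (B.9) gives
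$$a_j^n=a_\circ+O(1/J).\tag{B.10}$$

*Directions for $n\le t<t_1$.* We may take $a=a_*$, and (B.9) gives $a_j^t=a_\circ+O(d^{-1/4})$. By Lemma 3.3(c), $\kappa_j=(1+o(1))\kappa$ for a number $\kappa=\kappa(t)$ independent of $j$, with $\frac12e^{-2\gamma n}\le\kappa=O(d^{-1/4})$.

By (B.8), $y_j^{t+1}$ is a positive combination of $y_j^t$ and a vector $c_j+O(e^{-\gamma n})$. Both lie in the convex cone $\mathcal V_{c_j}(\delta)$, so $y_j^{t+1}$ does too. The angle $\phi_j^t$ between $y_j^t$ and $c_j$ satisfies
$$\phi_j^{t+1}=\phi_j^t-\kappa\big[(1+o(1))\sin\phi_j^t+O(e^{-\gamma n})\big].$$
So all angles stay below $\arccos\rho+o(1)$. In that range the derivative of $\sin$ exceeds $\rho/2$, and hence
$$|\phi_i^{t+1}-\phi_j^{t+1}|\le(1-\kappa\rho/2)\,|\phi_i^t-\phi_j^t|+o(\kappa).$$
The angles therefore remain equal up to $o(1)$. This completes the induction.

The same recursion gives $\phi_j^{t+1}\le(1-\kappa/2)\phi_j^t+O(\kappa e^{-\gamma n})$. Consequently,
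$$\phi_j^t\le1/d\qquad\text{whenever }e^{3\gamma n}\le t\le t_1.\tag{B.11}$$

**Step 4: The case $\ell(a_*,1)<R$.** Lemma 3.2(iii) applies at all times, so $t_1=\infty$. By (B.9) and (B.11), $y^t=a_\circ\xi+O(\sqrt n)$ for all $t\ge e^{3\gamma n}$. Thus (2.2) holds with error $O(\sqrt{n/d})$, and $\|x^t\|=a_*/\lambda+o(1)$.

**Step 5: The case $\ell(a_*,1)>R$.** By (B.11) and Lemma 3.2(i), $t_1\le\lceil e^{3\gamma n}\rceil$. We show that the run is captured by time $t_1+1$. The field $y^{t_1}$ is $(a_*,u)$-regular for some $u$. If $\ell(a_*,u)\ge R+\epsilon$, we are done. Otherwise $m(a_*)<u\le1-\Omega(1)$, and Lemmas 3.2(ii) and 3.3 apply once more. They have two consequences.

First, each block $j\ne k$ of the output equals
$$(1-p_{t_1})\,m(a_*)\,y_j/a_j+p_{t_1}c_j+o(\sqrt n).$$
These blocks stay in their cones, as in Step 3. Up to $o(1)$, they have a common cosine at least $u$ and a common strength in $[m(a_*),1]$. So $y^{t_1+1}$ is regular, and $\lambda'\le g_{t_1}\le g_*+o(1)$.

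Second, each of these blocks gains a component of norm $\Omega(p_{t_1}\sqrt n)$ orthogonal to $y_j^{t_1}$. Hence
$$\|y^{t_1+1}-y^{t_1}\|^2=\Omega(p_{t_1}^2d)=\Omega(\sqrt d).\tag{B.12}$$

Now consider the negative energy
$$\mathcal L(y)=\log\sum_{\xi'\in\Xi}e^{\langle y,\xi'\rangle}-\frac{\|y\|^2}{2g_\circ}.$$
The first term is convex, with gradient $y^{t+1}/g_t$ at $y^t$. For $t\ge1$, either $g_t=g_\circ$ or $\|y^{t+1}\|=\|y^t\|$. In both cases,
$$\mathcal L(y^{t+1})-\mathcal L(y^t)\ge\|y^{t+1}-y^t\|^2/(2g_t).\tag{B.13}$$
Put $U(a)=\zeta_n(a)-a^2/(2g_\circ)$. By (B.1), $m_n(a)/a$ decreases on $[a_*/2,2\lambda]$, so $U$ is largest there at $a_\circ$. Whenever $t\ge1$ and Lemma 3.2(ii) applies, (B.4) gives
$$\mathcal L(y^t)=-\log(1-p_t)+\log N+n\sum_{j\ne k}U(a_j^t)+O(n).\tag{B.14}$$
Use (B.14) at $t=n$ together with (B.10), and then apply (B.12) and (B.13). We obtain
$$\mathcal L(y^{t_1+1})\ge\log N+n(J-1)U(a_\circ)+\Omega(\sqrt d).$$
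If Lemma 3.2(i) applies at time $t_1+1$, the run is captured. Otherwise (B.14) applies and forces $-\log(1-p_{t_1+1})=\Omega(\sqrt d)$. The run is again captured.

**Step 6: Polynomial time.** For every sequence $n(d)$ with $n/\log d\to\infty$ and $n\le\log^2d$, we have proved the following for all large $d$. There is a set of at least $e^{Rd}$ memories, at mutual distance at least $r_0$, for which (2.2) holds for all $t\ge e^n$, with error at most $d^{-1/3}$ and failure probability at most $1/d$. Here $r_0=\min\{\sqrt\vartheta,\ a_*/(2\lambda)\}$ does not depend on the sequence.

We claim that the statement also holds for $n=\lfloor K\log d\rfloor$, for some fixed $K$ and all large $d$. If not, then for each integer $K$ it fails at some $d_K$, and we may take the $d_K$ increasing with $\log d_K\ge K$. These pairs $(d_K,n)$ lie on an admissible sequence, which is a contradiction. Since $e^n\le d^K$, the theorem follows. ∎

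### B.7 Proof of Theorem 2.2

**Lower bound.** Fix $\kappa<\lambda$, and place all memories in a subspace of dimension $d'=\lfloor\kappa d\rfloor$. Only the projection of the query onto this subspace matters. We have $\beta/d'\to\lambda/\kappa>1$. The projected query has the form (3.1), with $s_0^2=\rho^2+\kappa(1-\rho^2)$ and overlap $\rho/s_0$.

For $\kappa$ close to $\lambda$, we have $s_0\ge\sqrt{1-\kappa/\lambda}$, as (3.1) requires. So Appendix B.6 achieves every rate below
$$\kappa\,I(\rho/s_0)=\tfrac\kappa2\log(1+\mathsf{snr}/\kappa).$$
Let $\kappa\uparrow\lambda$.

**Upper bound.** Let $R$ be achievable. Put
$$\varphi(x)=\frac1\beta\log\Big(\frac1M\sum_\xi e^{\beta\langle x,\xi\rangle}\Big).$$
This function is convex, its gradient is $\mathcal T$, and its Laplacian is at most $\beta$. As in (B.13), each update increases $\varphi(x)-\|x\|^2/2$ by at least half the squared step length. So every limit point of a trajectory is a fixed point. The clean query therefore gives each memory $\xi$ a fixed point $x_\xi$, with $\|x_\xi\|\ge r_0$ and direction $\xi+o(1)$.

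Keep a subset of $\Omega(M/d^4)$ memories on which both $\|x_\xi\|$ and $\varphi(x_\xi)-\|x_\xi\|^2/2$ vary by at most $d^{-2}$. Let $\mathcal X$ be the set of their fixed points, and let $r\ge r_0$ be one of the norms. Take $\xi$ uniform on the subset, and put $V=x_\xi$ and $Y=V+\sigma G$.

*Noise moves away from the fixed points.* For $x\in\mathcal X$, convexity and $\nabla\varphi(x)=x$ give
$$\varphi(Y)\ge\varphi(x)-\tfrac12\|x\|^2+\tfrac12\|Y\|^2-\tfrac12\|Y-x\|^2.$$
The Laplacian bound gives $\mathbb E\varphi(Y)\le\mathbb E\varphi(V)+\beta\sigma^2/2$. Choose $x=x(Y)$ nearest to $Y$ and take expectations. Then
$$e(\sigma):=\mathbb E\operatorname{dist}(Y,\mathcal X)^2\ge(d-\beta)\sigma^2-2d^{-2}.\tag{B.15}$$

*The estimation error is small on average.* Let $\chi(\sigma)=\sigma^{-2}\,\mathbb E\|V-\mathbb E[V\mid Y]\|^2$. Then $\mathbb E\|\mathbb E[G\mid Y]\|^2=d-\chi(\sigma)$, and
$$e'(\sigma)=2\,\mathbb E\big\langle Y-x(Y),\ \mathbb E[G\mid Y]\big\rangle\le2\sqrt{e(\sigma)}\sqrt{d-\chi(\sigma)}.$$
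Put $X(\sigma)=\int_0^\sigma\chi$. Integrating from $e(0)=0$ and applying Cauchy–Schwarz gives $e(\sigma)\le\sigma\big(d\sigma-X(\sigma)\big)$. With (B.15), this yields
$$X(\sigma)\le(\beta+1)\sigma\qquad\text{for }\sigma\ge2/d.$$

*Mutual information.* Let $\mathcal I(\sigma)$ be the mutual information between $V$ and $V+\sigma G$. The I-MMSE identity (Guo, Shamai and Verdú, 2005) states that $\mathcal I'(\sigma)=-\chi(\sigma)/\sigma$. Also $\mathcal I(\sigma)\le\mathbb E\|V\|^2/(2\sigma^2)$. For $2/d\le\sigma\le\sigma_1$, integration by parts gives
$$\mathcal I(\sigma)\le\frac{\mathbb E\|V\|^2}{2\sigma_1^2}+(\beta+1)\Big(1+\log\frac{\sigma_1}\sigma\Big).\tag{B.16}$$

The query (2.1) is a multiple of $r\xi+\sigma_0G$, where $\sigma_0^2=r^2/(d\,\mathsf{snr})$. Fix $s\in(0,1)$. With independent standard Gaussian vectors $G_1$ and $G_2$, write this vector as
$$\big(V+\sqrt{1-s}\,\sigma_0G_1\big)+\big(r\xi-V+\sqrt s\,\sigma_0G_2\big).$$
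The two terms are independent given $\xi$. The second carries $o(d)$ nats about $\xi$, because $\|r\xi-V\|=o(1)$. So Fano's inequality gives
$$Rd\le\mathcal I\big(\sqrt{1-s}\,\sigma_0\big)+o(d).$$
Apply (B.16) with $\sigma_1^2=\sigma_0^2(1+\mathsf{snr}/\lambda)\ge r^2/\beta$. We obtain
$$R\le\frac{3\lambda}2+\frac\lambda2\log\frac{1+\mathsf{snr}/\lambda}{1-s}.$$
Let $s\to0$. ∎
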